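# A DIRECT PROOF OF THE FORMULA FOR THE MOREAU ENVELOPE OF A SUPREMUM FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a family of proper, convex, lower semicontinuous functions on a Hilbert space that depends concavely on its index and has a proper supremum. Pérez-Aros and Vilches showed, by means of an inf-sup theorem, that the Moreau envelope commutes with the supremum of such a family. We give a short proof from the definitions, under the same hypotheses. One inequality shows both that a sequence of proximal points is Cauchy and that its limit is the proximal point of the supremum. The proof of the identity uses no minimax theorem, separation, conjugation or compactness.

**Key words.** Moreau envelope, supremum function, proximal point, minimax equality.

**AMS subject classifications.** 49J35; 49J53; 90C25

## 1. Introduction.

The Moreau envelope, introduced in [10], replaces a convex function on a Hilbert space by a smooth one through a minimization with a quadratic penalty. The solution of that minimization, called the proximal point, is the basic step of many algorithms (see [1]).

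Supremum functions describe worst-case objectives and infinite systems of constraints, so it is useful to express their envelopes in terms of the data. Pérez-Aros and Vilches [11, Theorem 3.1] proved that

$$
\mathrm e_\lambda\Big(\sup_{c\in\mathcal C}f_c\Big)=\sup_{c\in\mathcal C}\mathrm e_\lambda f_c
$$

whenever the functions $f_c$ are proper, convex and lower semicontinuous, depend concavely on $c$ in a nonempty convex set $\mathcal C$, and have a proper supremum. They obtain the identity as an instance of Moreau's inf-sup theorem [9], whose compactness hypothesis holds in the weak topology. The extension to weakly convex functions in [8, Theorem 5.1] is deduced from their result. See [2] for the use of proximal points of suprema in distributionally robust optimization.

Other approaches to such an exchange of infimum and supremum are known. Ghitri and Hantoute [5, Theorem 7] use the biconjugation theorem, with a compact index set. Komiya's proof [7] of Sion's theorem for real-valued functions combines connectedness, induction and compactness. The argument closest to ours is the one in Ekeland and Temam [3, Chapter VI, Proposition 2.1], which Isobe and Shimoyama [6, Theorem 1.7] adapted to strongly convex-concave functions on complete metric spaces. It starts at an optimal index, moves slightly towards another index, and follows the corresponding minimizers. It requires upper semicontinuity in the index, together with compactness or strong concavity to produce the optimal index. None of these is assumed in the identity above.

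In this note we borrow that perturbation, but start at a $1/n^2$-optimal index and take a step of size $1/(n+1)$. The quadratic penalty then gives a single inequality, (3.3) below, from which the identity follows. As in the classical proof of the projection theorem, the required limit exists by completeness. The only auxiliary fact is the standard quadratic growth at a proximal point, and we include its proof.

Section 2 fixes the notation and proves the growth estimate. Section 3 contains the proof of the theorem and derives the formula for the proximal point of the supremum. Section 4 compares the argument with the other approaches.

## 2. Preliminaries.

**2.1. Notation.** Let $\mathcal H$ be a real Hilbert space. We write $\Gamma_0(\mathcal H)$ for the set of convex, lower semicontinuous functions $h\colon\mathcal H\to\mathbb R\cup\{+\infty\}$ that are *proper*, that is, finite at some point. For $\lambda>0$, the *Moreau envelope* of $h\in\Gamma_0(\mathcal H)$ is

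$$
\mathrm e_\lambda h(x):=\inf_{y\in\mathcal H}\Big(h(y)+\frac1{2\lambda}\|y-x\|^2\Big).
$$

A function $\varphi\colon\mathcal C\to\mathbb R\cup\{+\infty\}$ on a convex subset of a real vector space is *concave* if $\varphi((1-t)c+td)\ge(1-t)\varphi(c)+t\varphi(d)$ for all $c,d\in\mathcal C$ and $t\in(0,1)$.

**2.2. Quadratic growth.** The next lemma is classical (see [1, 10]). We prove it to make clear that it needs neither separation nor weak compactness.

**Lemma 2.1.** *Let $h\in\Gamma_0(\mathcal H)$, $\lambda>0$ and $x\in\mathcal H$. The function $G:=h+\frac1{2\lambda}\|\cdot-x\|^2$ has a unique minimizer, denoted by $\mathrm P_\lambda h(x)$. Its minimum value $\mathrm e_\lambda h(x)$ is finite, and*

$$
G(y)\ge \mathrm e_\lambda h(x)+\frac1{2\lambda}\|y-\mathrm P_\lambda h(x)\|^2\quad\text{for all }y\in\mathcal H. \tag{2.1}
$$

*Proof.* Take $z$ with $h(z)$ finite. By lower semicontinuity, $h\ge h(z)-1$ on a closed ball of some radius $r>0$ about $z$. Convexity along rays from $z$ gives $h(y)\ge h(z)-1-\|y-z\|/r$ for all $y$, so $\inf G$ is finite.

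Expanding the squares and using the convexity of $h$, we have, for $u,y\in\mathcal H$ and $t\in(0,1)$,

$$
\inf G\le G((1-t)u+ty)\le(1-t)G(u)+tG(y)-\frac{t(1-t)}{2\lambda}\|y-u\|^2. \tag{2.2}
$$

With $t=1/2$, this shows that a minimizing sequence is Cauchy. Its limit $p$ minimizes $G$ by lower semicontinuity. Now put $u=p$ in (2.2), subtract $(1-t)G(p)$, divide by $t$ and let $t\searrow0$. This gives (2.1), which also implies uniqueness. ∎

## 3. Envelope and proximal point of a supremum function.

We now prove [11, Theorem 3.1] with its original hypotheses.

**Theorem 3.1** (Pérez-Aros and Vilches). *Let $(f_c)_{c\in\mathcal C}\subset\Gamma_0(\mathcal H)$ be indexed by a nonempty convex set $\mathcal C$. Suppose that $f:=\sup_{c\in\mathcal C}f_c$ is proper and that $c\mapsto f_c(y)$ is concave for every $y\in\mathcal H$. Then*

$$
\mathrm e_\lambda f(x)=\sup_{c\in\mathcal C}\mathrm e_\lambda f_c(x)\quad\text{for all }\lambda>0\text{ and }x\in\mathcal H. \tag{3.1}
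$$

*The supremum is a maximum if, in addition, $\mathcal C$ is compact and $c\mapsto f_c(y)$ is upper semicontinuous for every $y\in\mathcal H$.*

*Proof.* Fix $\lambda>0$ and $x\in\mathcal H$, and put $\alpha:=1/(2\lambda)$. Let

$$
g_c:=f_c+\alpha\|\cdot-x\|^2,\qquad m_c:=\min g_c=\mathrm e_\lambda f_c(x),\qquad M:=\sup_{c\in\mathcal C}m_c,
$$

and let $p_c$ be the minimizer of $g_c$. Since $f_c\le f$ and $f$ is proper, we have $-\infty<M\le\mathrm e_\lambda f(x)<+\infty$. It suffices to find $p\in\mathcal H$ such that

$$
g_d(p)\le M\quad\text{for all }d\in\mathcal C, \tag{3.2}
$$

because then $\mathrm e_\lambda f(x)\le f(p)+\alpha\|p-x\|^2=\sup_d g_d(p)\le M$.

For each $n\ge1$, choose $c_n\in\mathcal C$ with $m_{c_n}\ge M-1/n^2$. Given $d\in\mathcal C$, put $b:=(nc_n+d)/(n+1)\in\mathcal C$ and $q=q_n(d):=p_b$. Concavity in the index, followed by (2.1) for $g_{c_n}$, gives

$$
\begin{aligned}
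(n+1)M\ge(n+1)g_b(q)&\ge n\,g_{c_n}(q)+g_d(q)\\
&\ge nM-\frac1n+n\alpha\|q-p_{c_n}\|^2+g_d(q).
\end{aligned}
$$

That is,

$$
g_d(q)+n\alpha\|q-p_{c_n}\|^2\le M+\frac1n. \tag{3.3}
$$

Bounding $g_d(q)$ from below by (2.1), we get in particular

$$
\alpha\|q-p_d\|^2+n\alpha\|q-p_{c_n}\|^2\le M-m_d+\frac1n. \tag{3.4}
$$

First take $d=c_k$. Then (3.4) yields

$$
\|p_{c_k}-p_{c_n}\|^2\le2\|q-p_{c_k}\|^2+2\|q-p_{c_n}\|^2\le\frac2\alpha\Big(\frac1{k^2}+\frac1n\Big).
$$

Hence $(p_{c_n})$ is a Cauchy sequence. Let $p$ be its limit.

Next fix any $d\in\mathcal C$. Dividing (3.4) by $n$ shows that $q_n(d)-p_{c_n}\to0$, so $q_n(d)\to p$. By lower semicontinuity and (3.3),

$$
g_d(p)\le\liminf_{n\to\infty}g_d(q_n(d))\le M.
$$

This proves (3.2), and therefore (3.1).

Under the additional hypotheses, $c\mapsto m_c=\inf_y g_c(y)$ is an infimum of upper semicontinuous functions. It is thus upper semicontinuous and attains its maximum on the compact set $\mathcal C$. ∎

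*Remark* 3.2. Concavity was used once, to find an index $b$ with $(n+1)f_b\ge nf_{c_n}+f_d$. The proof of (3.1) is therefore unchanged if $\mathcal C$ is any nonempty set and concavity is replaced by Fan's condition [4]: for all $c,d\in\mathcal C$ and $t\in(0,1)$, some $b\in\mathcal C$ satisfies $f_b\ge(1-t)f_c+tf_d$.

In [11, Theorem 3.5], the proximal point of $f$ is computed through a subdifferential formula for compactly indexed suprema. The next corollary recovers that result from (2.1), and it also covers the case where no optimal index exists.

**Corollary 3.3.** *Assume the hypotheses of the first assertion of Theorem 3.1, and let $\lambda>0$ and $x\in\mathcal H$. Then*

$$
\|\mathrm P_\lambda f(x)-\mathrm P_\lambda f_c(x)\|^2\le2\lambda\big(\mathrm e_\lambda f(x)-\mathrm e_\lambda f_c(x)\big)\quad\text{for all }c\in\mathcal C. \tag{3.5}
$$

*Consequently, $\mathrm P_\lambda f_{c_n}(x)\to\mathrm P_\lambda f(x)$ in norm along every maximizing sequence $(c_n)$ for the supremum in (3.1). If $c$ attains that supremum, then*

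$$
\mathrm P_\lambda f(x)=\mathrm P_\lambda f_c(x)\quad\text{and}\quad\nabla\mathrm e_\lambda f(x)=\frac{x-\mathrm P_\lambda f_c(x)}\lambda.
$$

*Proof.* As a proper supremum of functions in $\Gamma_0(\mathcal H)$, the function $f$ belongs to $\Gamma_0(\mathcal H)$. With $p:=\mathrm P_\lambda f(x)$ and the notation of the previous proof, (2.1) gives

$$
\mathrm e_\lambda f(x)=f(p)+\alpha\|p-x\|^2\ge g_c(p)\ge m_c+\alpha\|p-p_c\|^2,
$$

which is (3.5). By Theorem 3.1, the right-hand side of (3.5) tends to zero along a maximizing sequence and vanishes at a maximizer. The last formula follows from the classical identity $\nabla\mathrm e_\lambda h(x)=(x-\mathrm P_\lambda h(x))/\lambda$, valid for every $h\in\Gamma_0(\mathcal H)$ (see [1, Chapter 12]). ∎

## 4. Final comments.

Identity (3.1) is itself the minimax equality $\inf_y\sup_c g_c(y)=\sup_c\inf_y g_c(y)$, so a proof that cites an inf-sup theorem leaves the essential step to that theorem. A proof by conjugates in the manner of [5] rests on biconjugation, and hence on separation. It must also show that $\inf_c g_c^*$ is convex, and that it is lower semicontinuous at the origin. The perturbation arguments of [3, 6] must first produce an optimal index and then prove separately that the minimizers move continuously.

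Here inequality (3.3) takes the place of all these steps. The proof of Theorem 3.1, including Lemma 2.1, depends on no cited result, and all it needs from $\mathcal H$ is completeness and the expansion of the squared norm. It also constructs the proximal point of the supremum as a norm limit of proximal points of the data.

## REFERENCES

[1] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[2] L. Briceño-Arias, S. López-Rivera, and E. Vilches, *Splitting algorithms for distributionally robust optimization*, arXiv:2410.21398, 2024.

[3] I. Ekeland and R. Temam, *Convex Analysis and Variational Problems*, North-Holland, Amsterdam, 1976.

[4] K. Fan, *Minimax theorems*, Proc. Nat. Acad. Sci. U.S.A., 39 (1953), pp. 42–47.

[5] M. I. A. Ghitri and A. Hantoute, *A non-convex relaxed version of minimax theorems*, arXiv:2308.09111, 2023.

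[6] N. Isobe and S. Shimoyama, *On gradient descent-ascent flows in metric spaces*, arXiv:2506.20258, 2025.

[7] H. Komiya, *Elementary proof for Sion's minimax theorem*, Kodai Math. J., 11 (1988), pp. 5–7.

[8] S. López-Rivera, P. Pérez-Aros, and E. Vilches, *A projected variable smoothing for weakly convex optimization and supremum functions*, J. Optim. Theory Appl., 208 (2026), article 115. Numbering follows arXiv:2502.00525.

[9] J. J. Moreau, *Théorèmes "inf-sup"*, C. R. Acad. Sci. Paris, 258 (1964), pp. 2720–2722.

[10] J. J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France, 93 (1965), pp. 273–299.

[11] P. Pérez-Aros and E. Vilches, *Moreau envelope of supremum functions with applications to infinite and stochastic programming*, SIAM J. Optim., 31 (2021), pp. 1635–1657. Numbering follows the preprint version.
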